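# A Short Proof of the Error Bound for the Fréchet Mean Estimator of a Piecewise Monotone Latent Curve

Claude

*Autonomous unpublished manuscript*

## 1 Setup and Motivation

In the latent deformation model (LDM) of Carroll and Müller (2023), subject $i$ contributes $p$ curves on $\mathcal T=[0,1]$,

$$X_{ij}(t)=A_{ij}\,(\lambda\circ\Psi_j\circ H_i)(t),\qquad i=1,\dots,n,\quad j=1,\dots,p. \tag{1}$$

All curves derive from one latent curve $\lambda$, scaled so that $\|\lambda\|_\infty=1$. They differ through random amplitudes $A_{ij}>0$, a deterministic time warp $\Psi_j$ for each component, and a random time warp $H_i$ for each subject. The time scale is fixed by requiring $E\,H_i^{-1}(t)=t$ and

$$\frac1p\sum_{j=1}^p\Psi_j^{-1}(t)=t,\qquad t\in\mathcal T. \tag{2}$$

The curves $\gamma_j=\lambda\circ\Psi_j$ are called component tempos. To estimate them, Carroll and Müller (2023) register the normalized curves within each component by the pairwise method of Tang and Müller (2008), with penalty $\eta_1$. From the resulting warps $\tilde H_i^{(j)}$ they form

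$$\hat H_i=\frac1p\sum_{j=1}^p\tilde H_i^{(j)},\qquad \hat\gamma_j=\frac1n\sum_{i=1}^n\frac{X_{ij}\circ\hat H_i^{-1}}{\|X_{ij}\|_\infty}. \tag{3}$$

Curves recorded with noise at $m$ time points are first smoothed with a kernel $K$ and bandwidth $b$. Their asymptotic theory, in which $p$ is fixed, uses the following conditions.

(L1) $\lambda\in C^2(\mathcal T)$, and $0<\int_I\lambda'(t)^2\,dt<\infty$ on every interval $I\subset\mathcal T$ of positive length.

(L2) For each $j$, both $\max_{i\le n}A_{ij}$ and $\max_{i\le n}A_{ij}^{-1}$ are $\mathcal O_P(1)$.

(S0) The $m=m(n)$ design points are the quantiles of levels $0,\frac1{m-1},\dots,1$ of a smooth density on $\mathcal T$ that is bounded away from zero and has a bounded second derivative.

(S1) $K$ is a symmetric, square-integrable probability density with support $[-1,1]$, on which it is uniformly continuous.

(S2) As $n\to\infty$, we have $m\to\infty$, $0<b=b(n)\to0$, and $mb^2/|\log b|\to\infty$.

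Write $\tau_m=m^{-(1-\delta)/3}$, where $\delta>0$ is arbitrarily small. Theorem 1 of Carroll and Müller (2023) states that, under these conditions,

$$\|\hat\gamma_j-\gamma_j\|_\infty=\mathcal O_P(n^{-1/2})+\mathcal O_P(\tau_m^{1/2})+\mathcal O(\eta_1^{1/2}),\qquad j=1,\dots,p. \tag{4}$$

Carroll (2026) estimates $\lambda$ by a centered Fréchet mean of $\hat\gamma_1,\dots,\hat\gamma_p$. The main theorem there is a deterministic inequality: the error of the estimator is at most a constant times the sum of the largest tempo error and an optimization tolerance. The rate (4) thus passes to $\lambda$. The theorem assumes that $\lambda$ is $C^2$ with finitely many critical points, all nondegenerate, and that each $\Psi_j^{-1}$ is Lipschitz. Its proof, the only earlier one known to us, converts errors in the values of the curves into errors in time and then converts them back. This takes a quadratic lower bound for $\int|\lambda'|$, a comparison of total variations, two estimates of the warping error, and a Taylor expansion.

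This note proves the inequality without estimating any error in time. The argument uses the triangle inequality, the ordering of points in $\mathcal T$, and the pigeonhole principle. It applies whenever $\lambda$ is continuous and has finitely many monotone pieces, needs no Lipschitz condition, and gives a smaller constant that is free of $p$. The inequality is proved from the definitions. The cited result (4) enters, as in Carroll (2026), only when the inequality is turned into a rate.

Section 2 recalls the estimator. Section 3 gives the statements and compares them with those of Carroll (2026), and Section 4 proves them.

## 2 The Fréchet Mean Estimator

Write $\mathcal W$ for the group of increasing homeomorphisms of $\mathcal T$. It contains the deformations $\Psi_j$, and an average of elements of $\mathcal W$ is again in $\mathcal W$. Curves $f,h\in C(\mathcal T)$ are compared through the classical Fréchet distance

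$$d(f,h)=\inf_{\varphi\in\mathcal W}\|f\circ\varphi-h\|_\infty.$$

Composing on the right with an element of $\mathcal W$ preserves the uniform norm. Hence, for $\varphi,\psi\in\mathcal W$,

$$\|f\circ\varphi-h\|_\infty=\|h\circ\varphi^{-1}-f\|_\infty,\qquad \|f\circ\varphi\circ\psi-q\|_\infty\le\|f\circ\varphi-h\|_\infty+\|h\circ\psi-q\|_\infty,$$

so $d$ is symmetric and obeys the triangle inequality.

Given continuous curves $\hat\gamma_1,\dots,\hat\gamma_p$, put $\hat V(\mu)=p^{-1}\sum_{j}d^2(\hat\gamma_j,\mu)$. Carroll (2026) defines a Fréchet mean estimator (FME) with tolerance $\rho\ge0$ as any output of the following steps.

Step 1. (Template) Take any $\hat\mu\in C(\mathcal T)$ with $\hat V(\hat\mu)\le\inf_{\mu\in C(\mathcal T)}\hat V(\mu)+\rho^2$.

Step 2. (Alignment) For each $j$, take any $\hat\varphi_j\in\mathcal W$ with $\|\hat\gamma_j\circ\hat\varphi_j-\hat\mu\|_\infty\le d(\hat\gamma_j,\hat\mu)+\rho$.

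Step 3. (Centering) Return $\hat\lambda_F=\hat\mu\circ\bar\varphi^{-1}$, where $\bar\varphi=p^{-1}\sum_j\hat\varphi_j$.

The required choices always exist when $\rho>0$. The same scheme of averaging, aligning and centering appears for the Fisher–Rao metric in Srivastava et al. (2011).

## 3 Results

Our shape assumption is piecewise monotonicity.

(M) The curve $\lambda$ is continuous, and there are points $0=a_0<a_1<\dots<a_N=1$ such that $\lambda$ is monotone, not necessarily strictly, on each $[a_{i-1},a_i]$.

It takes the place of the following two assumptions of Carroll (2026).

(L3) $\lambda\in C^2(\mathcal T)$ has finitely many critical points, and $\lambda''$ vanishes at none of them.

(D) Every $\Psi_j^{-1}$ is $L$-Lipschitz.

Under (L3), cutting $\mathcal T$ at the critical points gives (M), with the same $N$ as in Carroll (2026).

**Main idea.** Put $\theta_j=\Psi_j\circ\hat\varphi_j$. Steps 1 and 2 make every $\lambda(\theta_j(t))$ close to $\hat\mu(t)$, and we need the same for $\lambda(\bar\varphi(t))$. The key observation is that (2) places $\bar\varphi(t)$ *between* two of the points $\theta_j(t)$. These two points have the form $s$ and $g(s)$ for a warp $g$ that barely changes $\lambda$. It therefore suffices to show that $\lambda$ is nearly constant on $[s,g(s)]$. This is clear if $\lambda$ is monotone there. Otherwise we move the interval forward by $g$ until it lies inside a monotone piece, which takes fewer than $N$ moves.

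**Lemma 1** (Values between a point and its image)**.** *Let $\lambda$ satisfy (M), and let $g\in\mathcal W$ satisfy $\|\lambda\circ g-\lambda\|_\infty\le\alpha$. Whenever $s\le u\le g(s)$,*

$$|\lambda(u)-\lambda(s)|\le(2N-1)\,\alpha.$$

**Theorem 1** (Deterministic bound)**.** *Let $\lambda$ satisfy (M), let $\Psi_1,\dots,\Psi_p\in\mathcal W$ satisfy (2), and let $\hat\gamma_1,\dots,\hat\gamma_p\in C(\mathcal T)$. Put $\varepsilon=\max_j\|\hat\gamma_j-\gamma_j\|_\infty$. Every FME with tolerance $\rho\ge0$ satisfies*

$$\|\hat\lambda_F-\lambda\|_\infty\le16N\,(\varepsilon+\rho). \tag{5}$$

This contains Theorem 1 of Carroll (2026), including its constant. That theorem assumes (L3) and (D), and in place of $16N$ it has

$$C=(1+\sqrt p)\,\{1+2C_\lambda L(1+BL/2)\},\qquad C_\lambda=4N\max\{1,(1+B)/c_0\},$$

where $B=\|\lambda''\|_\infty$ and $c_0>0$ depends on $\lambda$. Here $C_\lambda\ge4N$, and $L\ge1$ because $\Psi_j^{-1}$ fixes $0$ and $1$. Hence $C\ge2(1+8N)>16N$.

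Parts of our argument come from Carroll (2026). Step (a) of the proof below is a variant of the first step there, arranged to avoid the factor $\sqrt p$. The relative warps $g$ and the count of monotone pieces are also used there, and the total variation inequality numbered (11) in that paper would yield Lemma 1 with $2N$ in place of $2N-1$. The new ingredients are the bracketing of $\bar\varphi(t)$, which removes every use of derivatives and of (D), and the pigeonhole proof of Lemma 1, which removes total variation. Following the successive images of $[s,g(s)]$ is a standard device in one-dimensional dynamics.

The consequences drawn in Carroll (2026) now hold under (M).

**Corollary 1** (Population identification)**.** *Assume (M) and (2), and let $\hat\gamma_j=\gamma_j$ for every $j$. Then an FME with tolerance $0$ exists, and each such FME equals $\lambda$.*

**Theorem 2** (Rate of convergence)**.** *In the LDM with $p$ fixed, assume (L1), (L2), (S0–S2) and (M), and let the estimated tempos (3) be continuous. Every FME with tolerance $\rho_n$ satisfies*

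$$\|\hat\lambda_F-\lambda\|_\infty=\mathcal O_P(n^{-1/2})+\mathcal O_P(\tau_m^{1/2})+\mathcal O(\eta_1^{1/2})+\mathcal O(\rho_n).$$

**Corollary 2.** *In the setting of Theorem 2, let $\eta_1=\mathcal O(n^{-1})$, $\rho_n=\mathcal O(n^{-1/2})$, and $m\ge c\,n^{\Delta/(1-\delta)}$ for some $c>0$ and $\Delta\ge3$. Then $\|\hat\lambda_F-\lambda\|_\infty=\mathcal O_P(n^{-1/2})$.*

The last statement is a by-product and is not needed for those above. A change of one line in the proof gives consistency, though not the linear bound (5), for every continuous latent curve.

**Proposition 1** (Continuous latent curves)**.** *In Theorem 1, replace (M) by $\lambda\in C(\mathcal T)$, and let $\omega(r)=\sup_{|x-y|\le r}|\lambda(x)-\lambda(y)|$. For every integer $N\ge1$,*

$$\|\hat\lambda_F-\lambda\|_\infty\le\omega(1/N)+16N\,(\varepsilon+\rho).$$

*In particular, if $\varepsilon+\rho\to0$ in probability, then $\|\hat\lambda_F-\lambda\|_\infty\to0$ in probability.*

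## 4 Proofs

*Proof of Lemma 1.* Let $s_k$ and $u_k$ be the images of $s$ and $u$ under $k\ge0$ applications of $g$. As $g$ is increasing, $s_k\le u_k\le s_{k+1}$. Each application of $g$ changes the value of $\lambda$ by at most $\alpha$, so

$$|\lambda(u)-\lambda(s)|\le|\lambda(u_k)-\lambda(s_k)|+2k\alpha. \tag{6}$$

The $N$ open intervals $(s_k,s_{k+1})$, $0\le k\le N-1$, are disjoint (possibly empty), so one of them contains none of the $N-1$ points $a_1,\dots,a_{N-1}$. For that $k$, the curve $\lambda$ is monotone on $[s_k,s_{k+1}]$, and therefore

$$|\lambda(u_k)-\lambda(s_k)|\le|\lambda(s_{k+1})-\lambda(s_k)|\le\alpha.$$

Substituting in (6) and using $k\le N-1$ proves the lemma. □

*Proof of Theorem 1.* Put $\theta_j=\Psi_j\circ\hat\varphi_j\in\mathcal W$ and $\beta=4\varepsilon+2\rho$.

*Step (a): each $\lambda\circ\theta_j$ is near the template.* For every $j$ we have $d(\hat\gamma_j,\lambda)\le\|\hat\gamma_j\circ\Psi_j^{-1}-\lambda\|_\infty\le\varepsilon$. Step 1 then gives $\hat V(\hat\mu)\le\hat V(\lambda)+\rho^2\le(\varepsilon+\rho)^2$, so $d(\hat\gamma_i,\hat\mu)\le\varepsilon+\rho$ for at least one index $i$. Consequently, for every $j$,

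$$d(\hat\gamma_j,\hat\mu)\le d(\hat\gamma_j,\lambda)+d(\lambda,\hat\gamma_i)+d(\hat\gamma_i,\hat\mu)\le3\varepsilon+\rho.$$

Since $\lambda\circ\theta_j=\gamma_j\circ\hat\varphi_j$, Step 2 yields

$$\|\lambda\circ\theta_j-\hat\mu\|_\infty\le\varepsilon+d(\hat\gamma_j,\hat\mu)+\rho\le\beta. \tag{7}$$

*Step (b): bracketing.* Fix $u\in\mathcal T$ and let $t=\bar\varphi^{-1}(u)$, so that $\hat\lambda_F(u)=\hat\mu(t)$. By (2), the $p$ numbers $\hat\varphi_j(t)-\Psi_j^{-1}(u)$ have average $\bar\varphi(t)-u=0$. So there are indices $j$ and $l$ with $\hat\varphi_j(t)\le\Psi_j^{-1}(u)$ and $\hat\varphi_l(t)\ge\Psi_l^{-1}(u)$, that is,

$$\theta_j(t)\le u\le\theta_l(t).$$

With $s=\theta_j(t)$ and $g=\theta_l\circ\theta_j^{-1}$, this reads $s\le u\le g(s)$. By (7),

$$\|\lambda\circ g-\lambda\|_\infty=\|\lambda\circ\theta_l-\lambda\circ\theta_j\|_\infty\le2\beta.$$

Now (7) and Lemma 1 give

$$|\hat\lambda_F(u)-\lambda(u)|\le|\hat\mu(t)-\lambda(s)|+|\lambda(s)-\lambda(u)|\le\beta+(2N-1)\,2\beta\le16N(\varepsilon+\rho). \tag{8}$$

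As $u$ was arbitrary, (5) follows. □

*Proof of Corollary 1.* The choices $\hat\mu=\lambda$ and $\hat\varphi_j=\Psi_j^{-1}$ give $\hat\gamma_j\circ\hat\varphi_j=\hat\mu$ and $\hat V(\hat\mu)=0$, so they are admissible for $\rho=0$. For any admissible choices, the right side of (5) vanishes. □

*Proof of Theorem 2.* The maximum $\varepsilon$ runs over a fixed number of components, so it has the rate (4). Inequality (5) holds for each realization of the data, and $N$ depends only on $\lambda$. □

*Proof of Corollary 2.* The lower bound on $m$ gives $\tau_m=\mathcal O(n^{-\Delta/3})=\mathcal O(n^{-1})$. All four terms in Theorem 2 are then $\mathcal O_P(n^{-1/2})$. □

*Proof of Proposition 1.* In the proof of Lemma 1, choose $k\le N-1$ so that $s_{k+1}-s_k\le1/N$ instead. This is possible because these $N$ lengths sum to at most $1$. Then (6), which does not use (M), gives $|\lambda(u)-\lambda(s)|\le\omega(1/N)+(2N-2)\alpha$. The proof of Theorem 1 uses monotonicity of $\lambda$ only through Lemma 1, so (8) holds with $\omega(1/N)$ added to its last two expressions. For the final assertion, first take $N$ large enough that $\omega(1/N)$ is small, and then let $\varepsilon+\rho\to0$. □
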